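# Latent Space Identification for Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random geometric graph the nodes are independent points of a latent space, and a "link" function gives the probability of each edge. Spectral estimators of the latent distances usually assume that the space is a sphere and that the link satisfies smoothness and eigenvalue gap conditions. We let the space be an unknown compact homogeneous manifold $M$, and the link an unknown invariant kernel that distinguishes its points. From one graph whose average degree $D$ exceeds a constant, an algorithm with $O(n^3)$ operations returns an exact copy of $M$ and of the symmetry group of the link. It also locates the nodes with root mean squared error $O(D^{-1/2})$, which is optimal. If the fundamental group of $M$ is finite, the link need only be measurable. If it is infinite, any positive regularity suffices, but continuity does not suffice even to estimate $\dim M$. For Hölder links, exact identification remains possible under an unknown non-uniform sampling distribution.

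## 1 Introduction

Random geometric graphs explain the edges of a network by hidden positions. Each node carries a point of a latent space, and a link function converts each pair of points into a connection probability. The model goes back to Gilbert [13] and is widely used for social networks [15]. To use it, one normally chooses the latent space in advance.

Araya Valdivia and De Castro [2] choose the sphere $\mathbb S^{d-1}$, with uniform points and an unknown link $f(\langle x,y\rangle)$. They estimate the latent inner products from $d$ eigenvectors, at rate $n^{-s/(2s+d-1)}$ up to a logarithm. They assume that $f$ has Sobolev regularity $s$ and that the eigenvalue of the linear harmonics is isolated. The size of the isolated cluster then reveals $d$. They also propose compact Lie groups and symmetric spaces as latent spaces, a setting introduced for a known space in [8]. Eldan, Mikulincer and Pieters [10] treat bounded degrees under a similar gap, and leave open what happens without it. Spheres of growing dimension are studied in [22].

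We ask whether the graph determines the space itself. Its eigenvalues do not. If $P_3$ is the third Legendre polynomial, the links
$$1+P_3(\langle x,y\rangle)\ \text{ on }\mathbb S^2\qquad\text{and}\qquad 1+\langle x,y\rangle\ \text{ on }\mathbb S^6$$
have the same nonzero eigenvalues: $1$, and $1/7$ with multiplicity seven. We show that the eigenvectors do determine the space among all compact homogeneous manifolds. These include spheres, tori, projective spaces, Grassmannians and compact Lie groups. The algorithm receives only the graph.

Earlier work on unknown latent spaces restricts the link instead. Lubold, Chandrasekhar and McCormick [21] choose among geometries of constant curvature for a specified link. Atamanchuk, Devroye and Lugosi [3] estimate the dimension of Euclidean threshold graphs. Huang, Jiradilok and Mossel [16, 17] and Fefferman, Marty and Ren [12] reconstruct general manifolds, with errors $n^{-\Theta(1/\dim M)}$, from links that are monotone in the distance. Their spaces need no symmetry. Our links need not be monotone, continuous, or functions of a distance, and our degrees may be bounded.

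We describe links by graphons. Lovász and Szegedy [20] proved that the automorphism group of a graphon is compact, and studied it through spectral embeddings and a similarity distance. We use both tools. Szegedy [23] observed that invariant graphons on spheres of dimension at least two form a closed set, while those on the circle do not, for reasons of representation theory. That phenomenon underlies our dichotomy between finite and infinite fundamental groups. Moments of eigenvectors were used to learn sparse graphons in [1], and Lie symmetries of observed point clouds are estimated in [6, 11].

Our algorithm embeds the nodes by leading eigenvectors, so that symmetries become orthogonal matrices. Two difficulties remain. First, it must decide when it has used enough eigenvectors to see the whole space. We prove that a finite fundamental group forces a Hölder inequality for every measurable link, and this inequality can be tested. Second, noise destroys symmetry. We restore it exactly by moving the estimated moments to the most symmetric point nearby. To our knowledge, this is the first procedure that identifies an unknown homogeneous latent space and its group from a graph.

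## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. Eigenvalues are ordered by decreasing modulus. For a symmetric matrix $S$, its $i$-th row is $S_{i\cdot}$, and $[S]_J$ is its truncation to the first $J$ eigenvalues. If a group $L$ acts on a set, $L_v$ is the stabilizer of $v$. Constants $c,C>0$ may change from line to line. They depend on the model, but not on $n$, the sparsity or the confidence level.

A proper closed subgroup of a compact Lie group has smaller dimension, or the same dimension and fewer components. In particular, a decreasing sequence of closed subgroups is eventually constant. We call this the *chain condition*.

### 2.2 Generative model

A *graphon* is a bounded symmetric measurable function $W:M\times M\to[0,\infty)$, where $(M,\sigma)$ is a standard probability space. We normalize $\iint W\,d\sigma\,d\sigma=1$ and take $0<\rho\le1/\|W\|_\infty$, possibly depending on $n$.

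The latent points $X_1,\dots,X_n$ are independent with law $\sigma$. Given them, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\rho W(X_i,X_j)$. Put
$$D=n\rho,\qquad T_n=\tfrac1n\big(W(X_i,X_j)\mathbf 1_{i\ne j}\big)_{i,j},\qquad W_x=W(x,\cdot)\in L^2(\sigma).$$

The graphon is *invariant* if:

- $M$ is a manifold of positive dimension on which a compact connected Lie group $G$ acts smoothly and transitively;
- $\sigma$ is the invariant probability measure;
- $W(gx,gy)=W(x,y)$ for all $g,x,y$.

We then write $M=G/H$ and let $\operatorname{dist}$ be an invariant Riemannian distance. None of $M,G,W,\rho$ is known.

Two ambiguities are unavoidable. First, call $x,y$ *twins* if $W_x=W_y$. In the invariant case the twin classes are the fibres of a map $G/H\to G/H'$, with $H'$ closed. Averaging $W$ over these fibres gives an invariant graphon on $G/H'$ with the same random graphs. So we may assume that $W$ is *twin-free*.

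Second, several groups may act transitively, as $SU(2)$ and $SO(4)$ do on $\mathbb S^3$. The identifiable object is the full symmetry group $\operatorname{Aut}(W)$. It consists of the invertible measure-preserving maps $\gamma$, modulo null sets, with $W(\gamma x,\gamma y)=W(x,y)$ almost everywhere.

**Theorem 1 (Informal statement).** *One graph of large enough average degree $D$ determines $M$ and $\operatorname{Aut}(W)$ exactly, and the latent points with error $O(D^{-1/2})$, in polynomial time. Some regularity of the link is needed for this if and only if $\pi_1(M)$ is infinite.*

### 2.3 Graphon eigensystem

Let $T$ be the integral operator of $W$, with eigenvalues $\lambda_1,\lambda_2,\dots$ and orthonormal eigenfunctions $\phi_a$. For $\lambda_a\ne0$ we use the bounded version $\phi_a(x)=\langle W_x,\phi_a\rangle/\lambda_a$. Call $N$ a *gap index* if $|\lambda_N|>|\lambda_{N+1}|$. Gap indices always exist, since $\lambda_a\to0$. For such $N$ define
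$$\Phi_N=(\phi_1,\dots,\phi_N),\qquad \Psi_N=\frac{\Phi_N}{\sqrt{1+|\Phi_N|^2}}.$$
The map $v\mapsto v/\sqrt{1+|v|^2}$ takes values in the unit ball and commutes with $O(N)$. It is $1$-Lipschitz, and bi-Lipschitz on bounded sets.

We use an $L^2$ version of the similarity distance of [20]:
$$r(x,y)^2=\|TW_x-TW_y\|_2^2=\sum_a\lambda_a^4\big(\phi_a(x)-\phi_a(y)\big)^2. \tag{1}$$
We call $W$ *tame* if, for some gap index $N$ and some $C,\beta>0$,
$$r(x,y)\le C\,|\Psi_N(x)-\Psi_N(y)|^\beta\quad\text{for almost every }(x,y). \tag{2}$$

For $|v|\le1$ let $\chi(v)=(2^{-k}v^{\otimes k})_{k\ge0}$. This map into a Hilbert space is bounded by $2$. It is $1$-Lipschitz because $\sum k^24^{-k}<1$. The node and edge moments of the embedding form the vector
$$\theta_N=\Big(\int\chi(\Psi_N(x))\,d\sigma(x),\ \iint W(x,y)\,\chi(\Psi_N(x))\otimes\chi(\Psi_N(y))\,d\sigma(x)\,d\sigma(y)\Big).$$
Let $\theta_N^{(q)}$ be the finite-dimensional vector obtained by keeping the terms $k\le q$ of $\chi$. The group $O(N)$ acts orthogonally on these tensors. Let $\Gamma_N$ and $\Gamma_{N,q}$ be the stabilizers of $\theta_N$ and $\theta_N^{(q)}$. By the chain condition, $\Gamma_{N,q}=\Gamma_N$ for all large $q$.

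**Proposition 2.** *Let $W$ be twin-free and let (2) hold at the gap index $N$. Then $\Psi_N$ is injective outside a null set, and the relation $\Psi_N\circ\gamma=g\Psi_N$ defines an isomorphism $\gamma\mapsto g$ from $\operatorname{Aut}(W)$ onto $\Gamma_N$. If $W$ is invariant, $\Psi_N$ is a smooth embedding of $M$ onto an orbit of $\Gamma_N$.*

In the invariant case, $\operatorname{Aut}(W)$ is thus a compact Lie group of diffeomorphisms of $M$.

### 2.4 Fundamental group condition

An invariant graphon has *positive regularity* if $\|W_x-W_y\|_2\le C\operatorname{dist}(x,y)^\beta$ for some $\beta>0$. This holds for threshold links. By interpolation between $L^2$ and $H^1$, it also holds whenever $W_x$ has Sobolev regularity $s>0$.

**Proposition 3.** *A twin-free invariant graphon is tame if $\pi_1(M)$ is finite or if it has positive regularity.*

We now state the main results. Their proofs are in the appendices.

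**Theorem 4.** *Let $W$ be a twin-free invariant graphon on $M$. Assume that $\pi_1(M)$ is finite or that $W$ has positive regularity. There are constants $C,D_0$ and an $\operatorname{Aut}(W)$-invariant Riemannian distance $d_W$, depending only on $(M,W)$, with the following property.*

*Let $\alpha\in(0,1)$, $D\ge D_0$ and $n\ge n_0(W,\alpha)$, and put*
$$\varepsilon=D^{-1/2}+(\alpha n)^{-1/2}.$$
*With probability at least $1-\alpha$, Algorithm 1 stops within $Cn^3$ operations. It returns a compact group $\hat\Gamma$ of orthogonal matrices, an orbit $\hat M$ of $\hat\Gamma$, and points $\hat X_i\in\hat M$ such that:*

1. *there are an isomorphism $\kappa:\operatorname{Aut}(W)\to\hat\Gamma$ and a diffeomorphism $\iota:M\to\hat M$ with $\iota(\gamma x)=\kappa(\gamma)\iota(x)$;*
2. *$\iota$ is $(1+C\varepsilon)$-bi-Lipschitz from $d_W$ to the geodesic distance $\hat d$ of $\hat M$;*
3. *$\frac1n\sum_i\hat d(\hat X_i,\iota(X_i))^2\le C\varepsilon^2$.*

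*Consequently $\frac1{n^2}\sum_{i,j}\big(\hat d(\hat X_i,\hat X_j)-d_W(X_i,X_j)\big)^2\le C\varepsilon^2$.*

The first conclusion is exact, and it holds with probability tending to one even if $D$ stays bounded. On spheres and other irreducible symmetric spaces, $d_W$ is the usual distance up to scale (Section 4).

Neither the rate nor the hypothesis can be dispensed with, in the following sense.

**Proposition 5.** *Let $W$ be invariant, Lipschitz and bounded away from zero, with $\rho W\le1/2$ and $D\ge1$. There is $c>0$ such that any estimator $(\hat d_{ij})$, even one that knows $M,W,\rho$, satisfies*
$$\frac1{n^2}\sum_{i,j}\big(\hat d_{ij}-\operatorname{dist}(X_i,X_j)\big)^2\ge\frac cD$$
*with probability at least $c$.*

**Theorem 6.** *Let $M=G/H$ have infinite fundamental group, and fix any sequence $\rho_n\le1/2$. Let $\hat m_n$ be an estimator of the latent dimension that is consistent for every smooth twin-free invariant graphon on $M\times\mathbb S^1$ bounded by $2$. Then there is a continuous twin-free invariant graphon on $M$, bounded by $2$, for which*
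$$\liminf_{n\to\infty}\mathbb P(\hat m_n=\dim M)=0.$$

Finally, the group can be identified without assuming homogeneity.

**Theorem 7.** *Let $W$ be any twin-free tame graphon. If $D\ge D_0(W)$ and $n\ge n_0(W,\alpha)$, then with probability at least $1-\alpha$ Algorithm 1 returns a group isomorphic to $\operatorname{Aut}(W)$, and decides correctly whether this group has an orbit of full measure.*

## 3 Algorithms

An estimated moment vector typically has no symmetry. Likewise, an estimated point may lie on an orbit of much larger dimension than $M$. One operation corrects both defects.

Let a compact matrix group $L$ act orthogonally on a Euclidean space, and let $\mathcal B$ be the closed ball with centre $\hat v$ and radius $\tau$. Call $w\in\mathcal B$ *dominant* if, for every $w'\in\mathcal B$, some conjugate of $L_w$ in $L$ contains $L_{w'}$. We let $\operatorname{Round}_L(\hat v,\tau)$ be a dominant point nearest to $\hat v$, when there is one.

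Given a symmetric matrix $\hat T$ with eigenvalues $\hat\lambda_a$ and orthonormal eigenvectors $\hat v_a$, and given $N$, put
$$\hat\Phi_i=\sqrt n\,(\hat v_1(i),\dots,\hat v_N(i)),\qquad \hat\Psi_i=\frac{\hat\Phi_i}{\sqrt{1+|\hat\Phi_i|^2}},$$
$$\hat\theta_N=\Big(\frac1n\sum_i\chi(\hat\Psi_i),\ \frac1n\sum_{i,j}\hat T_{ij}\,\chi(\hat\Psi_i)\otimes\chi(\hat\Psi_j)\Big).$$

**Algorithm 1: Spectral orbit rounding.** *Input:* the adjacency matrix $A$.

1. Let $\hat D$ be the average degree and $\tau=1/\log\hat D$. Delete all edges at the $\lfloor n/\hat D^2\rfloor$ nodes of largest degree. Divide the resulting matrix by $\hat D$ to obtain $\hat T$.
2. Put $J=\lceil\tau^{-3}\rceil$, $K=\lceil\log(1/\tau)\rceil$, $R=[\hat T^2]_J$ and $\hat r_{ij}=\sqrt n\,|R_{i\cdot}-R_{j\cdot}|$.
3. For $q=1,2,\dots,n-1$ and $N=1,\dots,q$, apply the following tests in order. Stop at the first pair that passes all three.
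   - *Gap:* $|\hat\lambda_N|-|\hat\lambda_{N+1}|>\tau$.
   - *Separation:* $n^{-2}\sum_{i,j}\big(\hat r_{ij}-q|\hat\Psi_i-\hat\Psi_j|^{1/q}\big)_+\le\tau$.
   - *Symmetry:* $\operatorname{Round}_{O(N)}(\hat\theta_N^{(q)},\tau)$ exists, and its stabilizer $\hat\Gamma$ satisfies $\max_{g\in\hat\Gamma}|g\hat\theta_N^{(K)}-\hat\theta_N^{(K)}|\le\tau$.
4. Put $c_i=\frac1n\sum_j\min_{g\in\hat\Gamma}|g\hat\Psi_i-\hat\Psi_j|$. If $\frac1n\sum_ic_i>\tau$, return $\hat\Gamma$ and "not homogeneous".
5. Otherwise let $i_0$ minimize $c_i$, and put $w=\operatorname{Round}_{\hat\Gamma}(\hat\Psi_{i_0},\tau)$. Return $\hat\Gamma$, the orbit $\hat M=\hat\Gamma w$, and for each $i$ a point $\hat X_i\in\hat M$ nearest to $\hat\Psi_i$.

Accepting the first of countably many hypotheses that fits within a shrinking tolerance is an old device; see Cover [7].

We count arithmetic operations and comparisons on real numbers. As in [2], an eigendecomposition costs $O(n^3)$. We will show that the search stops at a pair $(N_*,q_*)$ that depends only on $W$.

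Each rounding and each minimization over $\hat\Gamma$ is described by a first-order formula over the reals whose size depends only on $N,q$. By Theorem 20 it costs $O(1)$ operations. The symmetry test has a bounded number of variables, degree $O(K)$, and tensors of size $N^{O(K)}\le(\log n)^C$. The total cost is therefore $O(n^3)$. Halting after $n^4$ operations makes the algorithm polynomial on every input and does not affect the theorems.

### 3.1 Unknown sampling distribution

Suppose now that the $X_i$ have an unknown law $\mu$, and normalize $\iint W\,d\mu\,d\mu=1$. The sampled model may then have no symmetry. We can still recover $M$ and the group $\operatorname{Aut}(W)$ of $(M,\sigma,W)$. The reason is that the distance $\|W_x-W_y\|_\infty$ does not involve $\mu$, and a linear program recovers $\sigma$ from it.

**Algorithm 2: Reweighting.** Compute $\hat D,\tau,\hat T$ as in Step 1 above. Put $h_k=\exp(-(\log\hat D)^{k/4})$ for $k=1,2,3$.

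1. Let $\tilde T=[\hat T]_{J_0}$ with $J_0=\lceil\hat D^{1/2}\rceil$. Put $V_i=\{j:\sqrt n\,|\tilde T_{i\cdot}-\tilde T_{j\cdot}|\le h_2\}$ and $I=\{i:|V_i|\ge nh_3\}$.
2. For $i,j\in I$, let $\hat W_{ij}$ be the mean entry of $n\hat T$ on $V_i\times V_j$. Put $\hat d^\infty_{ij}=\max_{k\in I}|\hat W_{ik}-\hat W_{jk}|$.
3. Find a probability vector $\nu$ on $I$ that minimizes $\max_{i\in I}\sum_j\nu_j(h_1-\hat d^\infty_{ij})_+$.
4. Draw $j_1,\dots,j_n$ independently from $\nu$. Run Steps 2–5 of Algorithm 1 on $(\hat W_{j_aj_b}/n)_{a,b}$ with tolerance $\tau$. This gives $\hat\Gamma$, $\hat M$ and points $\hat x_a$.
5. For $i\in I$, let $\hat X_i$ be a point of $\hat M$ nearest to the mean of the $\hat x_a$ with $\hat d^\infty_{ij_a}\le\tau$. Choose $\hat X_i$ arbitrarily where this is undefined.

**Theorem 8.** *Let $W$ be twin-free, invariant and Hölder continuous, and let $\mu\ge c_0\sigma$ for some $c_0>0$. If $D\ge D_0(W,\mu)$ and $n\ge n_0(W,\mu,\alpha)$, then with probability at least $1-\alpha$ Algorithm 2 runs in polynomial time and satisfies conclusions 1–3 of Theorem 4, with $1/\log D$ in place of $\varepsilon$.*

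## 4 Examples

### 4.1 Recovering geodesic distances

The space $G/H$ is *isotropy irreducible* if $H$ acts irreducibly on the tangent space at the base point. Its invariant metric is then unique up to scale. Irreducible symmetric spaces of compact type are isotropy irreducible and have finite fundamental group [14]. They include the spheres and projective spaces of dimension at least two, and the compact simple Lie groups.

**Corollary 9.** *Let $M$ be isotropy irreducible with finite fundamental group, and let $W$ be any invariant graphon that is not almost everywhere constant. Then the twin classes are finite, and Theorem 4 applies to the quotient by twins. When this quotient and $\hat M$ are scaled to diameter $\pi$, the map $\iota$ is an isometry. The true geodesic distances of the quotient are thus estimated with root mean squared error $C\varepsilon$.*

*Proof.* The tangent space of a twin class is invariant under the stabilizer, so it is zero or everything. In the second case $W$ is constant. The quotient is therefore finitely covered by $M$, so it has finite fundamental group and is isotropy irreducible. The metric of $d_W$ and the pullback of the metric of $\hat M$ are both $G$-invariant. Hence both are multiples of the given metric. ∎

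Consider the model of [2], with $W=f(\langle x,y\rangle)$ on $\mathbb S^{d-1}$ and $d\ge3$. Let $f_k$ be the eigenvalue on the $d_k$ harmonics of degree $k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. The addition theorem gives
$$\|W_x-W_y\|_2^2=2\sum_kd_kf_k^2\big(1-P_k(\langle x,y\rangle)\big).$$
For $k\ge1$ we have $|P_k|<1$ on $(-1,1)$, and $P_k(-1)=(-1)^k$. So $W$ is twin-free unless $f$ is even.

For **every measurable link that is not even**, Algorithm 1 therefore finds $d$ and estimates the inner products at rate $(n\rho)^{-1/2}$. The linear eigenvalue may vanish or coincide with others. For a nonconstant even link, the algorithm returns the projective space, which is all that the graph depends on.

### 4.2 A uniform guarantee

The constant $D_0$ in Theorem 4 must depend on $W$, since an arbitrarily small odd perturbation turns a projective space into a sphere. For irreducible symmetric spaces, such coverings are the only obstacle to recovering the space uniformly. All that is needed is one nontrivial eigenvalue that is not small.

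**Theorem 10.** *Fix $B\ge1$ and $\Delta\in(0,1]$. There are constants $C,D_0$ and an algorithm with $O(n^3)$ operations, depending only on $(B,\Delta)$, with the following property.*

*Let $M$ be any irreducible symmetric space of compact type, and let $G$ be its connected isometry group. Let $W$ be any invariant graphon with $\|W\|_\infty\le B$ and $|\lambda_2|\ge\Delta$. If $D\ge D_0$ and $n\ge n_0(B,\Delta,\alpha)$, then with probability at least $1-\alpha$ the algorithm returns a Riemannian manifold $\hat M$ of diameter one and points $\hat X_i$. They satisfy conclusion 3 of Theorem 4 for a covering map $\iota:M\to\hat M$ that is a local isometry up to scale.*

### 4.3 Models that are not homogeneous

By (1), every graphon of finite rank is tame. This covers block models and random dot product graphs.

Next let $M$ be a compact manifold, possibly with boundary, and let $\sigma$ have full support. Suppose that $x\mapsto W_x$ is a $C^1$ embedding into $L^2(\sigma)$. The vectors $(W_x-W_y)/\|W_x-W_y\|_2$ then form a relatively compact subset of $(\ker T)^\perp$. For some gap index $N$, their projections on $\phi_1,\dots,\phi_N$ all have norm at least $1/2$. This gives (2) with $\beta=1$. So Theorem 7 also finds the symmetry group of such links on Euclidean or hyperbolic balls.

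## 5 Discussion

For invariant links, the latent space can be treated as an unknown of the problem at no cost in the rate of distance estimation. The only obstruction comes from circle directions. A link can oscillate along them so quickly that it imitates an additional dimension.

Our results have three limitations.

- The constants are not explicit, and exact rounding uses quantifier elimination. We make no claim of practical speed.
- Under an unknown sampling distribution the space and group are identified exactly, but we prove only a logarithmic rate for the positions.
- When $M$ has several non-proportional invariant metrics, the model does not single one out. We estimate $d_W$, the one induced by the spectral embedding.

## Appendix A. Graphon regularity

The standard facts about compact Lie groups used here are in [5].

**Lemma 11.** *Let $W$ be invariant. Then $x\mapsto W_x$ is continuous and takes values in $(\ker T)^\perp$. For every gap index $N$, the map $\Psi_N$ is smooth and equivariant for an orthogonal representation of $G$, and it is an embedding if it is injective. If $W$ is twin-free, some $\Psi_N$ is injective.*

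*Proof.* We have $W_{gx}=W_x(g^{-1}\cdot)$, and translation is continuous in $L^2$. For $\varphi\in\ker T$, the continuous function $x\mapsto\langle W_x,\varphi\rangle$ vanishes almost everywhere, hence everywhere. So $W_x=\sum_a\lambda_a\phi_a(x)\phi_a$ for every $x$.

Eigenspaces are $G$-invariant. Thus $\Phi_N(gx)=\varpi(g)\Phi_N(x)$ for a continuous, hence smooth, homomorphism $\varpi:G\to O(N)$. It follows that $\Psi_N$ is smooth and has constant rank. An injective map of constant rank on a compact manifold is an embedding.

Fix $x_0$. As $N$ runs through the gap indices, the stabilizers of $\Phi_N(x_0)$ in $G$ decrease to $\{g:W_{gx_0}=W_{x_0}\}$. If $W$ is twin-free, this group is $G_{x_0}$. By the chain condition it is reached at a finite $N$, and then $\Psi_N$ is injective. ∎

**Proof of Proposition 2.** Inequality (2) is a closed condition on the two points $(\Psi_N(x),TW_x)$ and $(\Psi_N(y),TW_y)$. It therefore holds for any two points in the support of the law of $(\Psi_N(X_1),TW_{X_1})$. Almost every $x$ maps into this support and satisfies $W_x\perp\ker T$. For two such points, $\Psi_N(x)=\Psi_N(y)$ gives $TW_x=TW_y$, hence $W_x=W_y$ and $x=y$. So $\Psi_N$ is an isomorphism of standard probability spaces onto its image.

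An automorphism $\gamma$ commutes with $T$ and preserves the span of $\phi_1,\dots,\phi_N$. Hence $\Psi_N\circ\gamma=g\Psi_N$ for a unique $g\in O(N)$, and $g$ fixes $\theta_N$. The homomorphism $\gamma\mapsto g$ is injective because $\Psi_N$ is.

Conversely, let $g\in\Gamma_N$. Compactly supported measures are determined by their moments. So $g$ preserves the image of $\sigma$ under $\Psi_N$, and the image of $W\,d\sigma\,d\sigma$ under $\Psi_N\times\Psi_N$. Thus $\Psi_N^{-1}g\Psi_N$ is an automorphism.

If $W$ is invariant, (2) holds everywhere by continuity, so $\Psi_N$ is an embedding by Lemma 11. The group $\Gamma_N$ preserves $\Psi_N(M)$, which is the support of the image of $\sigma$. It acts transitively there because it contains $\varpi(G)$. ∎

**Lemma 12.** *If $\pi_1(M)$ is finite, the commutator subgroup $G'$, which is compact, connected and semisimple, acts transitively on $M$. If $\pi_1(M)$ is infinite, there are a nontrivial character $\omega:G\to\mathbb S^1\subset\mathbb C$ and a smooth map $z:M\to\mathbb S^1$ with $z(gx)=\omega(g)z(x)$.*

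*Proof.* The quotient $Q=G/G'H$ is a torus. The fibres of the bundle $M\to Q$ are the $G'$-orbits, which are connected. So $\pi_1(M)\to\pi_1(Q)$ is onto. If $\pi_1(M)$ is finite, $Q$ is a point and $G'$ is transitive.

Conversely, if $G'$ is transitive then $\pi_1(M)$ is finite, because $\pi_1(G')$ and $\pi_0(G'\cap H)$ are finite. Hence, if $\pi_1(M)$ is infinite, $Q$ has a nontrivial character. Lift it to $\omega$ and put $z(gH)=\omega(g)$. ∎

**Proof of Proposition 3.** By Lemma 11, $\operatorname{dist}(x,y)\le C|\Psi_N(x)-\Psi_N(y)|$ for some $N$. It suffices to bound $r$ by a power of $\operatorname{dist}$. Under positive regularity this follows from $r(x,y)\le|\lambda_1|\,\|W_x-W_y\|_2$.

Now let $\pi_1(M)$ be finite. The Lie algebra of $G'$ is spanned by its root subalgebras, which are copies of $\mathfrak{su}(2)$. In a $k$-dimensional representation, the standard generators of $\mathfrak{su}(2)$ have eigenvalues of modulus at most $k-1$. So every $k$-dimensional orthogonal representation $\varpi$ of $G'$ satisfies
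$$\|\varpi(\exp Y)-\mathrm{Id}\|_{op}\le Ck|Y|,$$
with $C$ independent of $\varpi$. By Lemma 12, any two points satisfy $y=(\exp Y)x$ for some $Y$ in this algebra with $|Y|\le C\operatorname{dist}(x,y)$.

Let $\lambda\neq0$ be an eigenvalue of multiplicity $k_\lambda$, and let $\Phi^\lambda$ list an orthonormal basis of its eigenspace. Transitivity gives $|\Phi^\lambda(x)|^2=k_\lambda$. Therefore
$$|\Phi^\lambda(x)-\Phi^\lambda(y)|^2\le k_\lambda\min\{2,Ck_\lambda\operatorname{dist}(x,y)\}^2\le 2Ck_\lambda^2\operatorname{dist}(x,y).$$
Summing over distinct eigenvalues in (1) gives
$$r(x,y)^2\le2C\operatorname{dist}(x,y)\sum_\lambda(\lambda^2k_\lambda)^2\le2C\,\|W\|_2^4\operatorname{dist}(x,y).\qquad∎$$

## Appendix B. Lower bounds

**Proof of Proposition 5.** Choose a one-parameter subgroup $g_t$ that moves some $x_0$ with nonzero velocity. Choose $y_0\neq x_0$ nearby, on the geodesic in that direction. There is a neighbourhood $\mathcal U$ of $(x_0,y_0)$ on which
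$$|\operatorname{dist}(g_tx,y)-\operatorname{dist}(x,y)|\ge2ct$$
for all small $t>0$.

Take $t=aD^{-1/2}$, and compare $X=(X_1,\dots,X_n)$ with $X'=(g_tX_1,X_2,\dots,X_n)$. Only $n-1$ edge probabilities change, each by at most $C\rho t$. The conditional laws of the graph thus have Kullback–Leibler divergence at most $Cn\rho t^2=Ca^2$. For a small constant $a$, their total variation distance is at most $1/2$.

When $(X_1,X_2)\in\mathcal U$, no value of $\hat d_{12}$ is strictly within $ct$ of both targets. The two conditional probabilities of an error of at least $ct$ therefore sum to at least $1/2$. Since $X$ and $X'$ have the same law,
$$\mathbb P\big(|\hat d_{12}-\operatorname{dist}(X_1,X_2)|\ge ct\big)\ge p:=(\sigma\otimes\sigma)(\mathcal U)/4.$$
The same holds for every pair. The fraction of pairs with such an error is then at least $p/2$ with probability at least $p/2$. ∎

**Proof of Theorem 6.** We combine the degeneration of circle graphons observed in [23] with a diagonal argument of the kind used in [9].

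A kernel $1+\langle F(x),F(y)\rangle$, where $F$ is a continuous injective map into a Hilbert space, is twin-free. Indeed, if $W_x=W_y$, evaluating at $x$ and at $y$ gives $|F(x)-F(y)|^2=0$. All kernels below have this form.

Every closed subgroup of $G$ is the stabilizer of a vector in an orthogonal representation [5, Ch. III]. So $M$ has a smooth equivariant embedding $F$. After centring and scaling $F$, the kernel $W_0=1+\langle F(x),F(y)\rangle$ has mean one and values in $[1/2,3/2]$.

Let $z$ be as in Lemma 12. Since $G$ is connected, every nonzero power of $\omega$ is nontrivial, so the functions $z^l$, $l\in\mathbb Z$, are orthonormal. By Bessel's inequality, $\int\varphi\,z^{kl}\,d\sigma\to0$ as $k\to\infty$, for continuous $\varphi$ and $l\ne0$. Hence
$$(X_1,z(X_1)^k)\ \text{ converges in law to the uniform distribution on } M\times\mathbb S^1. \tag{3}$$

Put $n_0=1$. Given $W_{j-1}$ and $n_{j-1}$, let $b_j=2^{-j-2}n_{j-1}^{-2}$ and define
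$$W_j'\big((x,u),(y,v)\big)=W_{j-1}(x,y)+b_j\operatorname{Re}(u\bar v).$$
This is a smooth twin-free invariant graphon on $M\times\mathbb S^1$. By consistency, there is $n_j>n_{j-1}$ such that the event $E_j=\{\hat m_{n_j}=\dim M\}$ has probability at most $2^{-j}$ under $W_j'$.

The probability of each graph on $n_j$ nodes is the mean of a continuous function of the latent points. By (3) we can therefore choose $k_j\ge1$ such that $E_j$ has probability at most $2^{1-j}$ under
$$W_j(x,y)=W_{j-1}(x,y)+b_j\operatorname{Re}\big(z(x)^{k_j}\overline{z(y)}^{\,k_j}\big).$$

The $W_j$ converge uniformly to a continuous twin-free invariant graphon $W$ on $M$, with values in $[1/4,7/4]$. On $n_j$ nodes, the graph laws under $W$ and $W_j$ differ in total variation by at most $n_j^2\sum_{i>j}b_i\le2^{-j}$. So $\mathbb P_W(E_j)\to0$. ∎

## Appendix C. Convergence of the algorithm

### C.1 The concentration event

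**Lemma 13.** *Let $\|W\|_\infty\le B$. For $D\ge D_0(B)$ and $n\ge n_0(B,\alpha)$, with probability at least $1-\alpha/2$,*
$$D/2\le\hat D\le2D\qquad\text{and}\qquad\|\hat T-T_n\|_{op}\le C(B)\,\varepsilon.$$

*Proof.* Edges with no common node are independent, so $\mathbb E(\hat D/D-1)^2\le C/n$. Thus $|\hat D/D-1|\le C(\alpha n)^{-1/2}$ with probability at least $1-\alpha/4$.

Let $Y$ be the number of nodes of degree above $2BD$, and condition on the latent points. Chernoff's bound gives $\mathbb EY\le ne^{-BD/3}$. One edge changes $Y$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}Y\le2nBD$. By the Markov and Chebyshev inequalities,
$$\mathbb P\big(Y>n/(4D^2)\big)\le\min\{4D^2e^{-BD/3},\,CD^5/n\}.$$
This tends to zero as $n\to\infty$, uniformly in $D\ge D_0$.

Outside these events, Step 1 deletes the edges of at most $4n/D^2\le10n/(BD)$ nodes, including all nodes of degree above $2BD$. By Theorem 17, the trimmed matrix is within $C\sqrt D$ of $DT_n$, except with probability $1/n$. Dividing by $\hat D$ and using $\|T_n\|_{op}\le B$ finishes the proof. ∎

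### C.2 Sampled eigenvectors

The rate $n^{-1/2}$ for a fixed eigenspace is classical [18]. We need the following uniform version, in which $W$ need not have mean one.

**Lemma 14.** *Let $\|W\|_\infty\le B$ with $B\ge1$, and let $t\in(0,1)$. There are $C=C(B,t)$ and a function $Z\ge n^{-1/2}$ of the latent points, with $\mathbb EZ^2\le C/n$, such that the following holds. For every symmetric $\hat T$ with $\delta:=\|\hat T-T_n\|_{op}+Z\le1/C$:*

*(a) $\big|\max(|\hat\lambda_a|,t)-\max(|\lambda_a|,t)\big|\le C\delta$ for all $a\le n$.*

*(b) If $|\lambda_N|-|\lambda_{N+1}|\ge2t$, there is $u\in O(N)$ with*
$$\frac1n\sum_i|\hat\Psi_i-u\Psi_N(X_i)|^2\le C\delta^2,\qquad|\hat\theta_N-u\theta_N|\le C\delta. \tag{4}$$

*(c) For every $J\ge1$, $\ n^{-2}\sum_{i,j}(\hat r_{ij}-r(X_i,X_j))^2\le C(J\delta+1/J)$.*

*Proof.* For a kernel $F$, write $F_n=\frac1n(F(X_i,X_j)\mathbf 1_{i\ne j})_{i,j}$ and $F^{(2)}(x,y)=\int F(x,w)F(w,y)\,d\sigma(w)$.

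Let $N'$ be the number of eigenvalues of modulus above $t^2/(4B)$, and put $W'=W-\sum_{a\le N'}\lambda_a\phi_a\otimes\phi_a$. Then $N'$, $\|W'\|_\infty$ and the $\|\phi_a\|_\infty$ for $a\le N'$ are at most $C$. Moreover
$$\|W'^{(2)}\|_2^2=\sum_{a>N'}\lambda_a^4\le t^4/16.$$

Let $U=(\phi_a(X_i)/\sqrt n)_{i\le n,\,a\le N'}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{N'})$. Define $\theta_{N,n}$ like $\hat\theta_N$, but from $T_n$ and the $\Psi_N(X_i)$. Let $r^n_{ij}$ be $\sqrt n$ times the distance between rows $i$ and $j$ of $(W^{(2)})_n$. Let $Z$ be the sum of $n^{-1/2}$ and the following quantities:

- $\|U^\top U-\mathrm{Id}\|_F$ and $\|W'_nU\|_F$;
- $\|(F_n)^2-(F^{(2)})_n\|_F$, for $F=W$ and $F=W'$;
- $\big|\|(W'^{(2)})_n\|_F^2-\|W'^{(2)}\|_2^2\big|$;
- $|\theta_{N,n}-\theta_N|$, for the gap indices $N\le N'$;
- $n^{-2}\sum_{i,j}|(r^n_{ij})^2-r(X_i,X_j)^2|$.

Each has second moment at most $C/n$. Indeed, an average of bounded functions of one or two sample points has variance $O(1/n)$, and repeated indices change it by $O(1/n)$. For the terms indexed by $i$ or by $(i,j)$, apply this conditionally on $X_i$ or on $(X_i,X_j)$. For $W_n'U$, use also $\int W'(x,y)\phi_a(y)\,d\sigma(y)=0$.

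When $Z\le1/C$ we obtain
$$\|W_n'\|_{op}^2\le\|(W_n')^2\|_F\le Z+\sqrt{t^4/16+Z}\le t^2.$$
Put $U_0=U(U^\top U)^{-1/2}$, $P=\mathrm{Id}-U_0U_0^\top$ and
$$S=U_0\Lambda U_0^\top+PW_n'P.$$
The matrix $T_n-U\Lambda U^\top-W_n'$ is diagonal with entries $O(1/n)$. Also $\|U-U_0\|_F+\|W_n'U_0\|_F\le CZ$. Hence $\|\hat T-S\|_{op}\le C\delta$.

The eigenvalues of $S$ are $\lambda_1,\dots,\lambda_{N'}$, with the columns of $U_0$ as eigenvectors, together with others of modulus at most $t$. Weyl's inequality for singular values gives (a).

In case (b), the first $N$ eigenvalues of $S^2$ exceed the rest by at least $t^2$. Theorem 18, applied to $S^2$ and $\hat T^2$, gives the first inequality in (4).

For the second, let $\Xi$ and $\hat\Xi$ have columns $\chi(u\Psi_N(X_i))/\sqrt n$ and $\chi(\hat\Psi_i)/\sqrt n$. They have Hilbert–Schmidt norms at most $2$, and differ by at most $C\delta$ in that norm. The vectors $u\theta_{N,n}$ and $\hat\theta_N$ are
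$$\big(\Xi\mathbf 1/\sqrt n,\ \Xi T_n\Xi^*\big)\qquad\text{and}\qquad\big(\hat\Xi\mathbf 1/\sqrt n,\ \hat\Xi\hat T\hat\Xi^*\big).$$
So they differ by at most $C\delta$, which completes (b).

For (c), the matrix $T_n^2$ is positive semidefinite with trace at most $B^2$. Thus $\|T_n^2-[T_n^2]_J\|_F^2\le B^4/J$. By Lemma 19,
$$\|R-(W^{(2)})_n\|_F^2\le C(J\delta^2+1/J).$$
The mean of $(\hat r_{ij}-r_{ij}^n)^2$ is at most four times the left side. The mean of $(r^n_{ij}-r(X_i,X_j))^2$ is at most $Z$, since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. ∎

### C.3 Exact rounding

The next lemma is a quantitative form of the slice theorem for compact group actions.

**Lemma 15.** *Let a closed subgroup $L\subset O(N)$ act orthogonally on a Euclidean space $V$, and let $v\in V$. There are $C,\tau_0>0$ such that:*

*(a) Every $v'\in Lv$ equals $uv$ for some $u\in L$ with $\|u-\mathrm{Id}\|_{op}\le C|v'-v|$.*

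*(b) If $|\hat v-v|\le\tau\le\tau_0$, then $w=\operatorname{Round}_L(\hat v,\tau)$ exists and $|w-v|\le2|\hat v-v|$. Moreover $L_w=L_{uv}$ for some $u\in L$ with $\|u-\mathrm{Id}\|_{op}\le C|\hat v-v|$.*

*Proof.* The orbit $Lv$ is a compact submanifold, and $u\mapsto uv$ is a submersion onto it. A smooth local section proves (a) near $v$. Away from $v$, (a) is trivial.

Choose $\tau_0$ so that every point $w'$ within $2\tau_0$ of the orbit has a unique nearest point $uv$ on it. By uniqueness, $L_{w'}$ fixes $uv$. Also $|uv-v|\le2|w'-v|$. By (a), every $w'\in\mathcal B$ therefore admits $u\in L$ with
$$L_{w'}\subset uL_vu^{-1},\qquad\|u-\mathrm{Id}\|_{op}\le C|w'-v|. \tag{5}$$

Since $v\in\mathcal B$, it follows that a point of $\mathcal B$ is dominant exactly when its stabilizer contains a conjugate of $L_v$. These points form the compact set $\mathcal B\cap L\cdot V^{L_v}$, where $V^{L_v}$ is the subspace fixed by $L_v$. This set contains $v$. So $w$ exists and $|w-\hat v|\le|v-\hat v|$.

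Finally, $L_w$ contains one conjugate of $L_v$ and, by (5), is contained in another. The three groups have the same dimension and the same number of components. The inclusion in (5) is thus an equality for $w'=w$. ∎

In our applications the action extends to $O(N)$. The constants then do not change when $(L,v)$ is replaced by $(uLu^{-1},uv)$.

### C.4 Proof of Theorems 4 and 7

**Proposition 16.** *Let $W$ be twin-free and tame, not necessarily of mean one, and let the $X_i$ be independent with law $\sigma$. There are constants $C,p,\tau_0$ and a function $Z\geq0$ of the $X_i$, with $\mathbb EZ^2\le C/n$, such that almost surely the following holds.*

*Let $\tau\le\tau_0$, and let $\hat T$ be any symmetric matrix with*
$$\delta:=\|\hat T-T_n\|_{op}+Z\le\tau^p.$$
*Then Steps 2–5 stop at a pair that depends only on $W$, and satisfy the conclusion of Theorem 7. If $W$ is invariant, they satisfy conclusions 1–3 of Theorem 4, with $\delta$ in place of $\varepsilon$.*

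Both theorems follow. By Lemma 13 and Markov's inequality, $\delta\le C\varepsilon$ and $\hat D\in[D/2,2D]$ with probability at least $1-\alpha$. For $D\ge D_0$ and $n\ge n_0$, we then have $\tau\le\tau_0$ and $C\varepsilon\le(\log2D)^{-p}\le\tau^p$. In Theorem 4, tameness comes from Proposition 3.

*Proof.* For a gap index $N$, put
$$\operatorname{Sep}(N,q)=\iint\big(r(x,y)-q|\Psi_N(x)-\Psi_N(y)|^{1/q}\big)_+\,d\sigma\,d\sigma.$$
Call $(N,q)$ *admissible* if $N$ is a gap index, $\operatorname{Sep}(N,q)=0$ and $\Gamma_{N,q}=\Gamma_N$. If (2) holds at $N$, then $(N,q)$ is admissible for all large $q$.

Let $(N_*,q_*)$ be the first admissible pair in the order of the search, and put $p=6q_*$. Only the finitely many pairs with $q\le q_*$ matter. Throughout, $\tau_0$ is small compared with the positive constants attached to them.

Apply Lemma 14 with $2t$ smaller than every nonzero number among $|\lambda_a|$ and $|\lambda_a|-|\lambda_{a+1}|$, for $a\le q_*+1$. Add to $Z$ the errors made when $\sigma$ is replaced by the empirical measure in these $\operatorname{Sep}(N,q)$ and in (6) below. The integrands are bounded, so we still have $\mathbb EZ^2\le C/n$.

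*The gap test.* Let $a\le q_*+1$. If $\lambda_a\neq0$, Lemma 14(a) gives $\big||\hat\lambda_a|-|\lambda_a|\big|\le C\delta$. If $\lambda_a=0$, then $W$ has rank less than $a$. Almost surely $T_n$ is within $C/n$ of a matrix of rank less than $a$, so the same bound holds. Hence the test passes exactly when $N$ is a gap index. In that case (4) holds.

*The separation test.* We use (4), Lemma 14(c), the inequality $|a^{1/q}-b^{1/q}|\le|a-b|^{1/q}$ and Jensen's inequality. They show that the statistic differs from $\operatorname{Sep}(N,q)$ by at most
$$C\big(\sqrt{J\delta}+J^{-1/2}+\delta^{1/q}\big)\le C\tau^{3/2}.$$
So the test passes exactly when $\operatorname{Sep}(N,q)=0$.

*The symmetry test.* Apply Lemma 15(b) to $L=O(N)$ and $v=u\theta_N^{(q)}$. It gives $\hat\Gamma=u'\Gamma_{N,q}u'^{-1}$ with $\|u'-u\|_{op}\le C\delta$. The map $u\mapsto u\theta_N$ is Lipschitz, because $\chi$ is. We may therefore rename $u'$ as $u$ and keep (4).

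For $g\in\Gamma_{N,q}$, the element $ugu^{-1}$ moves $\hat\theta_N^{(K)}$ by
$$|g\theta_N^{(K)}-\theta_N^{(K)}|+O(\delta).$$
If $\Gamma_{N,q}=\Gamma_N$, this is less than $\tau$ for all $g$. Otherwise some fixed $g\in\Gamma_{N,q}$ moves a fixed truncation $\theta_N^{(K_0)}$ by a positive amount. Since $K\ge K_0$ for small $\tau_0$, the test then fails.

*The group.* We have shown that the search stops at $(N_*,q_*)$. Write $\Psi=\Psi_{N_*}$ and $\Gamma=\Gamma_{N_*}$. Then $\hat\Gamma=u\Gamma u^{-1}$. Since $\operatorname{Sep}(N_*,q_*)=0$, Proposition 2 gives $\Gamma\cong\operatorname{Aut}(W)$.

By (4), the statistic of Step 4 is within $C\delta$ of
$$\iint\min_{g\in\Gamma}|g\Psi(x)-\Psi(y)|\,d\sigma\,d\sigma. \tag{6}$$
This integral vanishes exactly when one orbit has full measure. So Step 4 decides correctly.

*The space.* Let $W$ be invariant. By Proposition 2, $u\Psi$ embeds $M$ onto an orbit $\mathcal O$ of $\hat\Gamma$. Define $d_W$ as the geodesic distance of the Euclidean metric pulled back by $\Psi$.

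Let $e_i$ be the distance from $\hat\Psi_i$ to $\mathcal O$. Their mean $\bar e$ is at most $C\delta$. The triangle inequality in the space of orbits gives $|c_i-e_i|\le\bar e$. Hence $e_{i_0}\le3\bar e$.

Apply Lemma 15(b) to $L=\hat\Gamma$ and a point of $\mathcal O$ nearest to $\hat\Psi_{i_0}$. It yields $v\in\mathcal O$ with
$$\hat\Gamma_w=\hat\Gamma_v,\qquad|w-v|\le C\delta.$$
So $gv\mapsto gw$ is a well-defined equivariant diffeomorphism from $\mathcal O$ onto $\hat M$. It moves every point by at most $C\delta$. Its composition $\iota$ with $u\Psi$ satisfies conclusion 1.

Every tangent vector to $\mathcal O$ at $v$ can be written $Yv$, with $Y$ in the Lie algebra of $\hat\Gamma$ and $\|Y\|_{op}\le C|Yv|$. Its image is $Yw$, and $|Yw-Yv|\le C\delta|Yv|$. By equivariance the same bound holds at every point. This proves conclusion 2.

*The points.* By the choice of $\hat X_i$,
$$|\hat X_i-\iota(X_i)|\le2|\hat\Psi_i-\iota(X_i)|\le2|\hat\Psi_i-u\Psi(X_i)|+C\delta.$$
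Since $d_W(x,y)\le C|\Psi(x)-\Psi(y)|$ and $|\iota-u\Psi|\le C\delta$, we obtain
$$d_W(\iota^{-1}\hat X_i,X_i)\le C|\hat\Psi_i-u\Psi(X_i)|+C\delta.$$
Conclusion 3 now follows from (4) and conclusion 2. ∎

### C.5 Proof of Theorem 10

Let $N_1=\lceil4B/\Delta^2\rceil$ and $t=\Delta/(16N_1)$. Since $\sum_a\lambda_a^2\le B$, we have $|\lambda_{N_1}|\le\Delta/2$. So some $2\le N<N_1$ has $|\lambda_N|-|\lambda_{N+1}|\ge8t$.

Compute $\hat T$, and choose the $N$ in this range with the largest empirical gap. With probability at least $1-\alpha$, Lemma 14 applies with $\delta\le C\varepsilon$. By part (a), every empirical gap is within $3t$ of the true one. The chosen $N$ thus has true gap at least $2t$, and (4) holds.

The map $\Psi_N$ is equivariant and nonconstant. By isotropy irreducibility, it is a covering of its image and a local isometry up to scale. In particular $\dim M<N_1$.

By Cartan's classification, this leaves finitely many universal covers $\tilde M$, up to scale. For each, the compact semisimple group acting on $\tilde M$ has finitely many irreducible representations of dimension below $N_1$. Each occurs at most once in $L^2(\tilde M)$ [14]. Hence $L^2(\tilde M)$ has finitely many invariant subspaces of dimension below $N_1$. So the law of $\Psi_N(X_1)$ belongs, up to $O(N)$, to a finite list of inequivalent laws that depends only on $(B,\Delta)$.

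Choose $q$ so that the node moments of order at most $q$ of the listed laws lie in distinct $O(N)$-orbits, and have the same stabilizers as the laws. This is possible by compactness of $O(N)$ and the chain condition.

The algorithm selects the rotated listed law whose moments are nearest to the empirical ones. It returns its support, and projects the $\hat\Psi_i$ onto it. By (4), the selected law is in the correct orbit. By Lemma 15(a), it is the law of $u'\Psi_N(X_1)$ for some $u'$ with $\|u'-u\|_{op}\le C\varepsilon$. Take $\iota=u'\Psi_N$, apply (4), and rescale. The constants are uniform because the list is finite. ∎

## Appendix D. Proof of Theorem 8

Let $m=\dim M$, and let $\beta\in(0,1]$ be a Hölder exponent of $W$. Put $d_\mu(x,y)=\|W_x-W_y\|_{L^2(\mu)}$ and $d_\infty(x,y)=\|W_x-W_y\|_\infty$. We have $\|W_x-W_y\|_{L^2(\sigma)}\ge|\lambda_N||\Phi_N(x)-\Phi_N(y)|$. So Lemma 11 and $\mu\ge c_0\sigma$ give
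$$c\operatorname{dist}\le d_\mu\le d_\infty\le C\operatorname{dist}^\beta. \tag{7}$$

We work on the event of Lemma 13, applied to $(M,\mu,W)$. For large $D_0$, each term of
$$\tau,\quad h_1,\quad h_2,\quad h_3,\quad 1/D$$
is smaller than any prescribed power of the previous one. The first four are at least $n^{-o(1)}$. For $n\geq n_0$ we also have $\varepsilon\le D^{-1/3}$.

Let $T_n^+=\frac1n(W(X_i,X_j))_{i,j}$. The Chernoff and Hoeffding inequalities, with union bounds over nets and over pairs, show that with probability $1-o(1)$:

- every ball of radius $s\in[n^{-1/(2m)},1]$ contains at least $cns^m$ sample points;
- $\sqrt n$ times the distance between rows $i,j$ of $T_n^+$ is within $n^{-1/5}$ of $d_\mu(X_i,X_j)$, for all $i,j$.

*A uniform estimate of the link.* Partition $M$ into at most $J_0$ cells of diameter $CJ_0^{-1/m}$. This approximates $T_n^+$ by a matrix of rank at most $J_0$, with Frobenius error $CJ_0^{-\beta/m}$. By Lemma 19, $\|\tilde T-T_n^+\|_F\le D^{-2\eta}$ for some constant $\eta\in(0,1/5)$.

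Call $i$ *good* if $\sqrt n\,|(\tilde T-T_n^+)_{i\cdot}|\le D^{-\eta}$. At most $nD^{-\eta}$ nodes are not good. For good $i,j$, the quantity $\sqrt n\,|\tilde T_{i\cdot}-\tilde T_{j\cdot}|$ is within $3D^{-\eta}$ of $d_\mu(X_i,X_j)$.

By (7), a good node has $|V_i|\ge n(ch_2^{m/\beta}-D^{-\eta})\ge nh_3$, so it belongs to $I$. For every $i\in I$, all but a fraction $D^{-\eta}/h_3$ of $V_i$ is good. Let $y_i$ be the latent point of a good member of $V_i$, with $y_i=X_i$ if $i$ is good. By (7), all good members of $V_i$ lie within $Ch_2$ of $y_i$. Every ball of radius $h_2$ contains a good point, so the $y_i$ are $h_2$-dense in $M$.

Replacing $\hat T$ by $T_n^+$ changes a block mean $\hat W_{ij}$ by at most $C\varepsilon/h_3$. Hence, for all $i,j\in I$,
$$|\hat W_{ij}-W(y_i,y_j)|\le Ch_2^\beta,\qquad|\hat d^\infty_{ij}-d_\infty(y_i,y_j)|\le Ch_2^\beta. \tag{8}$$
The second bound follows from the first and the density of the $y_k$.

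*Recovery of the invariant measure.* Let $\psi(x,y)=(h_1-d_\infty(x,y))_+$. By invariance, $v_0=\int\psi(x,y)\,d\sigma(y)$ does not depend on $x$. By (7), $v_0\ge ch_1^{1+m/\beta}$.

Sending each point of $M$ to a nearest $y_j$ turns $\sigma$ into a feasible vector for the linear program, with value at most $v_0+Ch_2^\beta$. By (8) and density, the minimizer therefore satisfies
$$\sum_j\nu_j\psi(x,y_j)\le v_0+Ch_2^\beta\le(1+h_1)v_0\qquad\text{for all }x\in M.$$

Draw $j$ from $\nu$, and then a point with density $\psi(\cdot,y_j)/v_0$. This point is within $d_\infty$-distance $h_1$ of $y_j$. Its law has density at most $1+h_1$, so it is within $h_1$ of $\sigma$ in total variation.

Conditionally on the graph and its latent points, we can thus construct independent pairs $(j_a,x_a)$ such that $j_a$ has law $\nu$, $x_a$ has law exactly $\sigma$, and
$$\mathbb E\xi_a\le Ch_1,\qquad\text{where }\xi_a=d_\infty(x_a,y_{j_a}).$$
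With probability $1-o(1)$, we have $\frac1n\sum_a\xi_a\le Ch_1$, and the $x_a$ satisfy the bound on balls stated above.

*Identification.* By (8),
$$|\hat W_{j_aj_b}-W(x_a,x_b)|\le Ch_2^\beta+\xi_a+\xi_b.$$
The $\xi_a$ are bounded. So the matrix in Step 4 is within $C\sqrt{h_1}$, in operator norm, of the matrix $T_n$ built from the $x_a$.

The graphon $(M,\sigma,W)$ is tame by Proposition 3. Except with probability $\alpha/4$, Proposition 16 applies to the $x_a$ with $\delta\le C\sqrt{h_1}\le\tau^p$. This gives conclusions 1 and 2, and
$$\frac1n\sum_a|\hat x_a-\iota(x_a)|\le C\sqrt{h_1}.$$

*The original nodes.* Let $i$ be good, and let $S_i=\{a:\hat d^\infty_{ij_a}\le\tau\}$. This set contains every $a$ with $d_\infty(x_a,X_i)\le\tau/3$ and $\xi_a\le\tau/3$. So
$$|S_i|\ge n(c\tau^{m/\beta}-Ch_1/\tau)\ge cn\tau^{m/\beta}.$$
For $a\in S_i$, (7) and (8) give
$$|\hat x_a-\iota(X_i)|\le|\hat x_a-\iota(x_a)|+C(\xi_a+\tau).$$
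The average of the right side over $S_i$ is at most $C\tau+C\sqrt{h_1}\,\tau^{-m/\beta}\le C\tau$. Projection onto $\hat M$ at most doubles the error. As in Section C.4, the geodesic error is then also at most $C\tau$. The nodes that are not good add at most $CD^{-\eta}\le\tau^2$ to the mean squared error. This proves conclusion 3. ∎

## Appendix E. Useful results

**Theorem 17** (Le, Levina and Vershynin [19]). *Let a graph on $n$ nodes have independent edges with probabilities $p_{ij}$, and put $d_0=n\max p_{ij}$. With probability at least $1-1/n$ the following holds. Delete the edges at any set of at most $10n/d_0$ nodes. Let $A'$ be the resulting adjacency matrix and $d'$ its largest degree. Then $\|A'-\mathbb EA\|_{op}\le C(\sqrt{d_0}+\sqrt{d'})$, with $C$ universal.*

**Theorem 18** (Davis–Kahan, in the form of [24]). *Let $S,\hat S$ be positive semidefinite, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$, with $s_N>s_{N+1}$. Let the columns of $V,\hat V$ be their first $N$ orthonormal eigenvectors. Then for some $u\in O(N)$,*
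$$\|\hat V-Vu^\top\|_F\le\frac{2^{3/2}\sqrt N\,\|\hat S-S\|_{op}}{s_N-s_{N+1}}.$$

**Lemma 19.** *For symmetric $\hat S,S$ and any $Q$ of rank at most $J$,*
$$\|[\hat S]_J-S\|_F\le3\sqrt J\,\|\hat S-S\|_{op}+3\|S-Q\|_F.$$

*Proof.* The matrix $E=[\hat S]_J-Q$ has rank at most $2J$. Expanding $\|\hat S-[\hat S]_J\|_F^2\le\|\hat S-Q\|_F^2$ gives
$$\|E\|_F^2\le2\langle\hat S-Q,E\rangle\le2\big(\sqrt{2J}\,\|\hat S-S\|_{op}+\|S-Q\|_F\big)\|E\|_F.$$
Divide by $\|E\|_F$ and use the triangle inequality. ∎

**Theorem 20** (Cylindrical algebraic decomposition [4, Ch. 11]). *Consider a first-order formula over the reals with a fixed total number of variables. One can decide whether it has a solution, and if so compute one, with a number of arithmetic operations and comparisons that is polynomial in the length of the formula and the degrees of its polynomials. The coordinates of the solution are represented as roots of univariate polynomials.*
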